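# Optimal Estimation of the Bayes Error in Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the Bayes error of two Gaussian classes can be estimated from $n$ observations per class in dimension $p\ge n$. The discriminant direction is $s$-sparse, with $s\log p$ at most a small multiple of $n$. The signal strength and the eigenvalues of the unknown covariance matrix are bounded above and below. The established rate is $n^{-1/2}+s\log p/n$, and we show that it is not optimal in general. We propose SQUID (Sparse QUadratic Inverse Debiasing), which attains, up to logarithmic factors,
$$\frac1{\sqrt n}+\min\Big\{\frac sn,\ \frac{\sqrt p}{n}\Big(1+\frac{s^{3/2}}{n}\Big)\Big\}.$$
When $n\le p^{1-a}$ for a fixed $a>0$, we prove a lower bound that matches this rate up to a factor $p^{o(1)}$. The same rate governs honest confidence intervals for the Bayes error, and the estimation of the noise variance in sparse regression with a well-conditioned Gaussian design. SQUID uses $s$ and the eigenvalue bound, and it is not a polynomial-time method.

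## 1. Introduction

We observe $n$ independent samples from each of $N(\mu^{(0)},\Sigma)$ and $N(\mu^{(1)},\Sigma)$ in $\mathbb R^p$. Let $\mu_d=\mu^{(1)}-\mu^{(0)}$ and $\beta^*=\Sigma^{-1}\mu_d$. With equal prior weights, the smallest possible misclassification rate is
$$\mathcal R^*=\Phi(-\Delta/2),\qquad \Delta^2=\beta^{*\top}\Sigma\beta^*.$$
The quantity $\Delta$ sets the tuning parameter of the linear programming discriminant (LPD) rule of Cai and Liu (2011). It also tells us whether a fitted classifier can still be improved. The tuning-insensitive rules AdaLDA (Cai and Zhang, 2019) and PANDA (Fang et al., 2023) both estimate $\Delta^2$, with a guaranteed error of order $\sqrt{s\log p/n}$ at best when $\beta^*$ is $s$-sparse.

Sharper estimators follow one of two approaches. The first debiases a sparse estimate of $\beta^*$. Fan, Weng and Zhou (2019) obtain the rate $n^{-1/2}+s\log p/n$ in this way, and their lower bound matches it when $s$ is polynomially smaller than $\sqrt p$. The second approach uses a quadratic statistic weighted by $\Sigma^{-1}$ and has error $n^{-1/2}+\sqrt p/n$. See Dicker (2014) and Verzelen and Gassiat (2018) for the regression version. When $p\gg n$, this approach needs $\Sigma$ to be known or structured.

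These results leave open the range $\sqrt p<s<n$ with an unknown, unstructured covariance. Since $\Sigma^{-1}$ cannot be estimated there, one might expect $s\log p/n$ to remain optimal.

In this paper we determine the rate, up to $p^{o(1)}$, for well-conditioned covariances, $\Delta\asymp1$, $s\log p\le c_0n$ and $n\le p^{1-a}$. If $n\le p^{3/4}$, the established rate is optimal for all such $s$. If $n>p^{3/4}$, there are five phases.

| Sparsity | Minimax rate |
|---|---|
| $s\le\sqrt n$ | $n^{-1/2}$ |
| $\sqrt n\le s\le\sqrt p$ | $s/n$ |
| $\sqrt p\le s\le n^{2/3}$ | $\sqrt p/n$ |
| $n^{2/3}\le s\le n^2/p$ | $\sqrt p\,s^{3/2}/n^2$ |
| $s\ge n^2/p$ | $s/n$ |

In the third phase the rate is the same as for known $\Sigma$. In the third and fourth phases, the Bayes error can be estimated polynomially more accurately than a classifier can approach it in the worst case, because the minimax excess risk is of order $s\log p/n$ (Cai and Zhang, 2019).

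The upper bound rests on a weak substitute for $\Sigma^{-1}$ that can be learned from far fewer than $p$ samples. The lower bound rests on sparse vectors that imitate dense Gaussian ones.

**Paper Organization.** Section 2 gives the setup and Section 3 the method. Section 4 states the main results, and Section 5 extends them to regression. Section 6 proves the theorems and Section 7 concludes. The lemmas are proved in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $A^+$ for the pseudoinverse. Let
$$\|A\|_{(s)}=\max\{|x^\top Ay|:\ \|x\|=\|y\|=1,\ \|x\|_0\le s,\ \|y\|_0\le s\}.$$
The set $\mathcal S_M$ consists of the symmetric matrices with spectrum in $[M^{-1},M]$. We put $H=s\log p$. The constants $c,C$ do not depend on $(n,p,s)$ and may change between lines.

## 2. Background

### 2.1 Problem Setup

Fix $M>1$. We denote by $\Theta$ the set of parameters that satisfy the following assumption.

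**Assumption 1.** $\|\beta^*\|_0\le s$, $\Sigma\in\mathcal S_M$ and $M^{-1}\le\Delta\le M$.

No sparsity is imposed on $\Sigma$, $\Sigma^{-1}$ or $\mu_d$. Our rate function is
$$\psi(n,p,s)=\frac1{\sqrt n}+\min\Big\{\frac sn,\ \frac{\sqrt p}{n}\Big(1+\frac{s^{3/2}}n\Big)\Big\}.$$

### 2.2 The Debiased Estimator

Split each class into four folds of size $\lfloor n/4\rfloor$. Let $\hat\mu_i$ and $\hat\Sigma_i$ be the mean difference and the unbiased pooled covariance in fold $i$. Our pilot is the LPD estimator
$$\hat\beta\in\arg\min\big\{\|\beta\|_1:\ \|\hat\Sigma_1\beta-\hat\mu_1\|_\infty\le C_0\sqrt{\log p/n}\big\},$$
where $C_0$ depends only on $M$. With $\delta=\beta^*-\hat\beta$, we have
$$\Delta^2=2\hat\beta^\top\mu_d-\hat\beta^\top\Sigma\hat\beta+\delta^\top\Sigma\delta. \tag{1}$$
Fresh data estimate the first two terms at the rate $n^{-1/2}$. The usual debiased estimator drops the last term, which is of order $H/n$.

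## 3. The SQUID Method

The vector $r=\mu_d-\Sigma\hat\beta=\Sigma\delta$ has the unbiased estimates $\hat r_i=\hat\mu_i-\hat\Sigma_i\hat\beta$, $i=3,4$. For any matrix $W$ we have $r^\top Wr=\delta^\top\Sigma W\Sigma\delta$. Since $\delta$ is nearly sparse, it suffices to find $W$ for which $\Sigma W\Sigma$ is close to $\Sigma$ on sparse vectors. We learn $W$ from fold 2 and define
$$\textbf{SQUID:}\qquad \hat\Delta^2=2\hat\beta^\top\hat\mu_3-\hat\beta^\top\hat\Sigma_3\hat\beta+\hat r_3^\top W\hat r_4. \tag{2}$$
If the minimum in $\psi(n,p,H)$ is attained by $H/n$, we use $W=0$.

We build $W$ by Richardson iteration on a residual matrix $R$. The true residual is unobservable, so we replace it by a known matrix that nearly agrees with it on sparse vectors.

Differences of pairs within a class, divided by $\sqrt2$, give at least $n/5$ independent $N(0,\Sigma)$ vectors in fold 2. A *fresh covariance* is the empirical second moment of $m$ such vectors that have not been used before. Given a symmetric matrix $B$ and a closed set $\mathcal C\subseteq\mathcal S_M$, take two fresh covariances $\hat\Sigma',\hat\Sigma''$ and let
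$$\operatorname{Fit}(B,\mathcal C)\in\mathop{\arg\min}_{\tilde\Sigma\in\mathcal C}\|\tilde\Sigma B\tilde\Sigma-\hat\Sigma'B\hat\Sigma''\|_{(s)}.$$

A Richardson step contracts $\|R\|_F$, but it may increase $\|R\|$, which controls the noise. The large eigenvalues of $R$ are few, however. We remove them by solving on a growing sequence of small subspaces and averaging the solutions.

Set $\zeta=1/(96M^5)$, $J=\lceil(160M^8)^2\rceil$ and $\varrho=(1-1/(4M^4))^{1/4}$, and let
$$F_t=M\sqrt p\,\varrho^{4t},\qquad L_t=C_1\sqrt{p/n}\,\varrho^{3t},\qquad m_t=\lfloor c_1n\varrho^{2t}\rfloor.$$
We choose $c_1=c_1(M)$ so that $m_0+(2+3J)\sum_tm_t\le n/5$, and then take $C_1=C_1(M)\ge M$ sufficiently large.

**Algorithm 1.** Set $W_0=0$. Let $R_0$ be a point of $\mathcal S_M$ closest in $\|\cdot\|_{(s)}$ to a fresh covariance of size $m_0$. For $t=0,1,\dots$, while $\varrho^{3t}>\sqrt{H/n}$, perform the following steps with batches of size $m_t$.

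1. Put $B=R_t/M^2$, $\tilde\Sigma=\operatorname{Fit}(B,\mathcal S_M)$ and $R'=R_t-\tilde\Sigma B\tilde\Sigma$.
2. Let $G$ be the spectral part of $R'$ with eigenvalues exceeding $L_t/2$ in absolute value. Let $P_1$ be the orthogonal projection onto its range.
3. For $j=1,\dots,J$, take a fresh covariance $\bar\Sigma_j$ and put
$$U_j=(P_j\bar\Sigma_jP_j)^+,\qquad B_j=U_jGU_j,\qquad \mathcal C_j=\{A\in\mathcal S_M:\|P_j(A-\bar\Sigma_j)P_j\|\le\zeta\},$$
$$\tilde\Sigma_j=\operatorname{Fit}(B_j,\mathcal C_j),\qquad D_j=G-\tilde\Sigma_jB_j\tilde\Sigma_j.$$
Let $P_{j+1}$ project onto $\operatorname{range}(P_j)+\operatorname{range}(D_j)$.
4. Put $W_{t+1}=W_t+B+J^{-1}\sum_jB_j$ and $R_{t+1}=R'-G+J^{-1}\sum_jD_j$.

The output $W$ is the last $W_t$. Minimizers are selected measurably, and we return zero whenever a program is infeasible.

## 4. Statistical Properties

Throughout, $c_0=c_0(M)>0$ is a sufficiently small constant. We first describe the matrix produced by Algorithm 1.

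**Theorem 1 (Approximate Inverse).** *Let $n\le p$, $s\log p\le c_0n$ and $\Sigma\in\mathcal S_M$. There is $C=C(M)$ such that, with probability at least $1-C/p$,*
$$\|W\|_F\le C\sqrt p,\qquad\|W\|\le C\sqrt{p/n},\qquad\|\Sigma W\Sigma-\Sigma\|_{(s)}\le C\frac{\sqrt{ps\log p}}{n}.$$

The last bound tends to zero once $n\gg\sqrt{ps\log p}$. To estimate the Bayes error, clip $\hat\Delta^2$ to $[M^{-2},M^2]$ and put $\hat{\mathcal R}=\Phi(-\hat\Delta/2)$.

**Theorem 2 (Upper Bound).** *Let $n\le p$ and $s\log p\le c_0n$, and suppose that Assumption 1 holds. There is $C=C(M)$ such that, for every $\alpha\in(0,1)$, with probability at least $1-\alpha-C/p$,*
$$|\hat\Delta^2-\Delta^2|+|\hat{\mathcal R}-\mathcal R^*|\le C\alpha^{-1/2}\,\psi(n,p,s\log p).$$

For example, take $n=p^{0.9}$ and $s=p^{0.6}$. Up to logarithms, the established rate is $p^{-0.3}$ and that of SQUID is $p^{-0.4}$. The next theorem shows that no further polynomial improvement is possible.

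**Theorem 3 (Lower Bound).** *Fix $M>1$ and $a,\eta>0$. Let $p$ be sufficiently large, $n\le p^{1-a}$ and $s\log p\le c_0n$. Then every estimator $\tilde{\mathcal R}$ satisfies*
$$\sup_\Theta\ \mathbb P\big(|\tilde{\mathcal R}-\mathcal R^*|>p^{-\eta}\psi(n,p,s)\big)\ge\tfrac14.$$

**Remark 4 (Confidence Intervals).** Theorem 2 gives an interval for $\mathcal R^*$ of length $C\psi(n,p,s\log p)$ with coverage $0.9$ on $\Theta$, for large $p$. Conversely, suppose that an interval has this coverage and expected length at most $\ell$ on $\Theta$. By Markov's inequality, its midpoint has error at most $5\ell$ with probability $0.8$. Under the conditions of Theorem 3, the optimal expected length is therefore $\psi(n,p,s)\,p^{o(1)}$.

## 5. Extension to Sparse Linear Regression

Pivotal regression methods estimate the noise level, much as PANDA estimates $\Delta$. Suppose that we observe $n$ copies of $(x,y)$, where $y=x^\top\beta+\sigma\varepsilon$, and $x\sim N(0,\Sigma)$ and $\varepsilon\sim N(0,1)$ are independent. Assume that
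$$\|\beta\|_0\le s,\qquad\|\beta\|\le M,\qquad\Sigma\in\mathcal S_M,\qquad M^{-1}\le\sigma\le M.$$

**Theorem 5 (Noise Variance).** *Over this class, and under the respective conditions on $(n,p,s)$, the bound of Theorem 2 holds for an estimator of $\sigma^2$, and the bound of Theorem 3 holds for every estimator of $\sigma^2$.*

Thus the rate $n^{-1/2}+s\log p/n$ proved for the scaled Lasso (Sun and Zhang, 2012) can be improved polynomially when $s$ lies polynomially inside the range $(\sqrt p,\,n^2/p)$.

## 6. Proofs of the Main Results

### 6.1 Proof of Theorem 1

The first lemma controls one call of Fit. The second explains the averaging in Step 4.

**Lemma 6.** *Let $B$ be fixed, and let $\hat\Sigma',\hat\Sigma''$ be fresh covariances of size $m\ge H$. With probability at least $1-p^{-2}$, we have $\|\hat\Sigma'-\Sigma\|_{(s)}\le C\sqrt{H/m}$ and*
$$\|\hat\Sigma'B\hat\Sigma''-\Sigma B\Sigma\|_{(s)}\le C\big(\|B\|+\|B\|_F/\sqrt m\big)\sqrt{H/m}.$$

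**Lemma 7.** *Suppose that all $\mathcal C_j$ are nonempty, and let $\|\cdot\|_\circ$ be the operator or the Frobenius norm. Then*
$$\|B_j\|_\circ\le4M^2\|G\|_\circ,\qquad\Big\|\frac1J\sum_{j=1}^JD_j\Big\|_\circ\le\frac{\|G\|_\circ}{8M^4}.$$

**Decay of the residual.** We show by induction that $\|R_t\|_F\le F_t$ and $\|R_t\|\le L_t$ as long as all programs are feasible. This holds for $t=0$.

In an eigenbasis of $\tilde\Sigma$, Step 1 multiplies each entry of $R_t$ by a number in $[0,1-M^{-4}]$. Hence $\|R'\|_F\le(1-M^{-4})F_t$. Also $\|R'\|\le2L_t$. Lemma 7 now gives
$$\|R_{t+1}\|_F\le(1-M^{-4})\Big(1+\frac1{8M^4}\Big)F_t\le F_{t+1},\qquad\|R_{t+1}\|\le\frac{L_t}2+\frac{L_t}4\le L_{t+1}.$$
The increments of $W_t$ have Frobenius norm at most $CF_t$ and operator norm at most $CL_t$. Summing them proves the first two claims.

**Feasibility.** There are at most $C\log n$ rounds. In each of them $m_t\ge c\,n^{2/3}H^{1/3}$, which exceeds any prescribed multiple of $H$ when $c_0$ is small. Moreover,
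$$\operatorname{rank}P_j\le J\operatorname{rank}G\le4JF_t^2/L_t^2=4JM^2C_1^{-2}n\varrho^{2t}.$$
This is an arbitrarily small fraction of $m_t$ when $C_1$ is large. Since $\bar\Sigma_j$ is independent of $P_j$, the usual Wishart bound shows that $\Sigma\in\mathcal C_j$, except with probability $2e^{-cm_t}\le p^{-2}$.

**Accumulated error.** Let $E_t=\Sigma-\Sigma W_t\Sigma-R_t$. Then
$$E_{t+1}-E_t=(\tilde\Sigma B\tilde\Sigma-\Sigma B\Sigma)+\frac1J\sum_j(\tilde\Sigma_jB_j\tilde\Sigma_j-\Sigma B_j\Sigma).$$
The true $\Sigma$ is feasible in every call of Fit. Applying Lemma 6 conditionally on the past, we get $\|E_0\|_{(s)}\le C\sqrt{H/n}$ and
$$\|E_{t+1}-E_t\|_{(s)}\le CL_t\sqrt{H/m_t}\le C\varrho^{2t}\sqrt{pH}/n.$$
At termination, $\|R_t\|\le C_1\sqrt{pH}/n$. Summation and a union bound complete the proof. ∎

### 6.2 Proof of Theorem 2

**Lemma 8.** *With probability at least $1-C/p$, we have $\|\delta\|+\|\delta\|_1/\sqrt s\le C\sqrt{H/n}$.*

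Condition on folds 1 and 2, on the events of Lemma 8 and Theorem 1. By (1), the bias of (2) is $\delta^\top(\Sigma W\Sigma-\Sigma)\delta$. For $W=0$ it is $O(H/n)$.

For the output of Algorithm 1, sort the entries of $\delta$ by absolute value and cut them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\|\delta\|+\|\delta\|_1/\sqrt s$. The bias is therefore at most $C(H/n)\sqrt{pH}/n$ in absolute value.

The first two terms of (2) have variance at most $C/n$. The vectors $\hat r_3,\hat r_4$ are independent, with mean $r$ and covariance $\preceq CI/n$. Therefore
$$\operatorname{Var}(\hat r_3^\top W\hat r_4)\le C\Big(\frac{\|W\|_F^2}{n^2}+\frac{\|Wr\|^2}n\Big)\le\frac{Cp}{n^2},$$
and this term is absent when $W=0$. Chebyshev's inequality gives the bound for $\hat\Delta^2$. The map $\Delta^2\mapsto\Phi(-\Delta/2)$ is bi-Lipschitz on $[M^{-2},M^2]$, which gives the bound for $\hat{\mathcal R}$. ∎

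### 6.3 Proof of Theorem 3

Let $Z$ be an $N\times p$ standard Gaussian matrix, with law $P_0$. Let $P_{b,\Sigma}$ be the law of
$$X=Z\Sigma^{1/2}+e_1(\Sigma b)^\top,$$
and let $Y=X^\top e_1$ be the first row. With $\Omega=\Sigma^{-1}$,
$$\frac{dP_{b,\Sigma}}{dP_0}=(\det\Omega)^{N/2}\exp\Big\{-\tfrac12b^\top\Sigma b+b^\top Y+\tfrac12\operatorname{tr}\big((I-\Omega)X^\top X\big)\Big\}. \tag{3}$$

**Proposition 9.** *Fix $M>1$ and $a,\eta>0$. Let $s\le N\le p^{1-a}$, with $p$ sufficiently large. No estimator $\hat\theta$, even a randomized one, satisfies*
$$P_{b,\Sigma}\Big(|\hat\theta-b^\top\Sigma b|\le p^{-\eta}\min\{s,\ \sqrt p\,(1+s^{3/2}/N)\}\Big)\ge\tfrac23$$
*for all $\Sigma\in\mathcal S_M$ and all $b$ with $\|b\|_0\le s$ and $\|b\|^2\le s$.*

To deduce Theorem 3, take $N=2n$. Multiply $X$ on the left by an orthogonal matrix that sends $e_1$ to $(-1,\dots,-1,1,\dots,1)^\top/\sqrt N$. This produces the two classes, with $\beta^*=\sqrt{2/n}\,b$. Append an independent feature with variance one and mean difference one. Then $\Delta^2=1+2b^\top\Sigma b/n\in[1,M^2]$ for large $p$.

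Proposition 9, applied with $(p-1,s-1,a/2,\eta/2)$, gives the second term of $\psi$. Changing the mean difference of the appended feature by $c/\sqrt n$ gives the first term, by the two-point method. The first term alone suffices if $s=1$.

It remains to prove Proposition 9.

**The term $\min\{s,\sqrt p\}$.** Take $\Sigma=I$ and $k=\min\{s,\lfloor\sqrt p\rfloor\}$. Compare $b=0$ with a vector equal to $1/4$ on a uniformly random set of size $k$. The chi-square divergence is at most $(1+k(e^{1/16}-1)/p)^k-1<0.07$, while the two values of $b^\top\Sigma b$ differ by $k/16$. This proves the proposition for $s\le\sqrt p$. For $s>\sqrt p$, we still need the term $s\min\{1,\sqrt{ps}/N\}$.

**Parameters.** We may assume that $\eta<\min\{a,1/4\}$. From now on, put
$$k=s/2,\qquad\gamma=p^{-\eta/4},\qquad h=\gamma\sqrt k,\qquad\epsilon=\gamma\min\{1,\sqrt{pk}/N\},\qquad\tau=\sqrt{N/p}.$$
These satisfy
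$$\tau\le\gamma,\qquad\epsilon\tau\sqrt N\le\gamma\sqrt k,\qquad\epsilon h\to\infty. \tag{4}$$

Fix an integer $K>8/\eta$, so that $p\gamma^{K/2}\to0$. Constants may now depend on $M,a,\eta$. For $1\le i,j\le K$, let $x_i=i/K$ and $u_j=j(1-M^{-1})/(8K^3)$. Solving two Vandermonde systems, we choose $g_i$ and $d_j$ with
$$\sum_ig_ix_i^m=\mathbf 1\{m=1\}\quad(1\le m\le K),\qquad\sum_jd_ju_j^m=(-1)^m(m+1)\quad(0\le m<K). \tag{5}$$
Define
$$\phi_j(\lambda)=\frac{\epsilon\lambda(\lambda-1)}{1-u_j(\lambda-1)}.$$
The second system in (5) matches the expansion of $\lambda^{-2}$ at $1$. Hence
$$\sum_jd_j\phi_j(\lambda)=\epsilon(1-1/\lambda)+O(|\lambda-1|^{K+1}). \tag{6}$$

**A tractable family of mixtures.** Let $T=XX^\top/p$ and $\tilde T=X^\top X/p$. For deterministic numbers $\kappa_j$ and constants $C_2,C_3$ specified in Lemma 10, put
$$\mathcal E=\Big\{\|T-I\|\le C_2\tau,\ \max_j|\operatorname{tr}\phi_j(T)-\kappa_j|\le C_3\gamma\sqrt k\Big\},\qquad\Lambda_j=p\,\phi_j(\tilde T)-\kappa_jI.$$
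With $t_j=u_j/(1+u_j)$, define the probability measure
$$dQ\propto\mathbf 1_{\mathcal E}\prod_{i,j}\det(I-t_j\tilde T)^{-1/2}\,dP_0.$$
It is invariant under $X\mapsto XO$ for orthogonal $O$.

Let $V$ be a $p\times(K^2+1)$ matrix with columns $v_0$ and $v_{ij}$, and let $\mathcal K=\{V:\frac12I\preceq V^\top V\preceq2I\}$. Define
$$w(V,X)=\exp\Big\{hv_0^\top Y+\frac12\sum_{i,j}x_iv_{ij}^\top\Lambda_jv_{ij}\Big\},\qquad\Psi_0(V)=\int w\,dQ,\qquad dP_V=\frac{w\,dQ}{\Psi_0(V)}.$$

**Lemma 10.** *One can choose $C_2,C_3$ and $|\kappa_j|\le C\epsilon\tau N$ with the following property. Uniformly over $V\in\mathcal K$, the law $P_V$ is within $o(1)$ in total variation of a mixture of the laws $P_{hv_0,\Sigma}$, $\Sigma\in\mathcal S_M$.*

**Lemma 11.** *On $\mathcal E$ we have $\|Y\|\le2\sqrt p$, $\|\Lambda_j\|\le C\epsilon\tau p$ and $\|\Lambda_j\|_F+|\operatorname{tr}\Lambda_j|\le C\gamma\sqrt k\,p$. If $P$ projects onto a fixed subspace $U$ of dimension at most $2k$, the event*
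$$\mathcal G_U=\big\{\|PY\|\le C\sqrt k,\ \ \|\Lambda_jP\|\le C\gamma\sqrt{pk},\ \ \|P\Lambda_jP\|\le C\gamma k\ \text{ for all }j\big\}$$
*satisfies $Q(\mathcal G_U)\ge1-e^{-k}$. For $V\in\mathcal K$, we have $\Psi_0(V)\ge e^{-C\gamma k}$ and $\int w^2dQ\le e^{C\gamma k}$.*

Since $\gamma\to0$, events of probability $e^{-ck}$ remain negligible after weighting by $w\mathbf 1_{\mathcal K}$.

**Two Gaussian priors and their sparse imitations.** Let $y^\pm_{ij}=\sqrt{(g_id_j)_\pm}$, using positive and negative parts, and let $\bar\kappa=\sum_jd_j\kappa_j$. For a small constant $\omega>0$, put
$$\Gamma^\pm=\omega\begin{pmatrix}r^\pm&y^{\pm\top}\\y^\pm&I\end{pmatrix},\qquad r^-=1+\sum_{i,j}|g_id_j|,\qquad r^+=r^--\omega(\epsilon-\bar\kappa/p).$$
For large $p$ and small $\omega$, we have $0\preceq\Gamma^\pm\preceq I/10$. With $\pi=k/p$, let
$$\nu^\pm=(1-\pi)N(0,\pi\Gamma^\pm)+\pi N(0,I+\pi\Gamma^\pm).$$

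**Lemma 12.** *If $\omega$ is small enough, there are probability measures $\varsigma^\pm\le2N(0,I)$ such that $\tilde\nu^\pm=(1-\pi)\delta_0+\pi\varsigma^\pm$ has the same moments as $\nu^\pm$ up to order $K$.*

Under $\Pi^\pm$, the rows of $\sqrt k\,V$ are independent with law $\nu^\pm$. Under $\tilde\Pi^\pm$, they are independent with law $\tilde\nu^\pm$.

Let $\rho=\omega^2\epsilon h^2$. By (4), $h=o(\rho)$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/5,1/5]$ and vanishes outside $[-1/4,1/4]$. For an estimator $\hat\theta$ and a law $\Pi$ of $V$, define
$$\Psi(V)=\int\chi\Big(\frac{\hat\theta-hv_0^\top Y}\rho\Big)w\,dQ,\qquad\mathcal A(\Pi)=\frac{\mathbb E_\Pi[\Psi\mathbf 1_{\mathcal K}]}{\mathbb E_\Pi[\Psi_0\mathbf 1_{\mathcal K}]}.$$
Any randomization of $\hat\theta$ is averaged in $\Psi$. The next two lemmas hold uniformly in $\hat\theta$.

**Lemma 13.** $\mathcal A(\tilde\Pi^\pm)=\mathcal A(\Pi^\pm)+o(1)$.

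**Lemma 14.** $\mathcal A(\Pi^+)+\mathcal A(\Pi^-)\le1+o(1)$.

**Conclusion.** Suppose that $\hat\theta$ has error at most $\rho/10$ with probability $2/3$ at every admissible $(b,\Sigma)$. Under $P_{b,\Sigma}$, the variable $b^\top Y$ has mean and variance both equal to $b^\top\Sigma b$. For $b=hv_0$ and $V\in\mathcal K$, this gives $b^\top Y=b^\top\Sigma b+o_P(\rho)$.

By Lemma 10, $\Psi(V)/\Psi_0(V)\ge2/3-o(1)$ whenever $V\in\mathcal K$ has at most $s$ nonzero rows. Under $\tilde\Pi^\pm$, there are more than $s=2k$ nonzero rows with probability at most $e^{-k/3}$. Hence $\mathcal A(\tilde\Pi^\pm)\ge2/3-o(1)$, which contradicts Lemmas 13 and 14.

Since $\rho\asymp p^{-3\eta/4}s\min\{1,\sqrt{ps}/N\}$, Proposition 9 follows. ∎

### 6.4 Proof of Theorem 5

For the upper bound, let $\hat\mu_i$ and $\hat\Sigma_i$ be the averages of $xy$ and $xx^\top$ in fold $i$. The pilot becomes the Dantzig selector, and Lemma 8 holds with the same proof. The identity (1) is replaced by
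$$\sigma^2=\mathbb E(y-x^\top\hat\beta)^2-\delta^\top\Sigma\delta.$$
We estimate the first term on fold 3 and the second by $\hat r_3^\top W\hat r_4$. The bounds of Section 6.2 apply unchanged.

For the lower bound, use Proposition 9 with $N=2n$ and an eigenvalue bound $M'\in(1,M)$. Draw $y\sim N(0,I_n)$ and put $t=\min\{1,\|y\|/\sqrt N\}$. Replace the first row of $X$ by $tY+\sqrt{1-t^2}\,X_{n+1}$, where $X_{n+1}$ is row $n+1$. Keep the first $n$ rows, and apply an orthogonal map that sends $e_1$ to $y/\|y\|$.

Up to $o(1)$ in total variation, this yields independent pairs with $x\mid y\sim N(y\mu,\Sigma)$, where $\mu=\Sigma b/\sqrt N$. This is a regression model with design covariance $\Sigma+\mu\mu^\top$ and
$$\sigma^2=(1+b^\top\Sigma b/N)^{-1},\qquad\beta=\sigma^2b/\sqrt N.$$
Since $\|b\|^2/N\to0$, the model is admissible, and $\sigma^2$ is a bi-Lipschitz function of $b^\top\Sigma b/N$. The term $n^{-1/2}$ follows by comparing two values of $\sigma$ at $\beta=0$. ∎

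## 7. Conclusion and Discussion

We have determined the minimax exponent for the Bayes error in well-conditioned sparse discriminant analysis, for $\Delta\asymp1$, $s\log p\le c_0n$ and $n\le p^{1-a}$. The exact subpolynomial factors and the range $n=p^{1-o(1)}$ remain open. Algorithm 1 searches over all supports of size $s$, and we do not know whether its rate can be attained in polynomial time.

Several of our tools have precedents.

- Verzelen and Gassiat (2018) correct a sparse fit by a quadratic statistic when $\Sigma$ is known. They also prove inconsistency for dense signals when $\Sigma$ is unknown.
- Kong and Valiant (2018) replace $\Sigma^{-1}$ by a polynomial in $\Sigma$ and estimate each term without bias.
- Javanmard and Montanari (2014) use an approximate inverse to debias linear functionals.
- Iterating on a residual with fresh batches is the golfing idea of Gross (2011).
- Trading a Gaussian variance against a sparse component appears in Cai and Jin (2010).
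- Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999), and Lemma 13 uses Lindeberg replacement as in Chatterjee (2006).

## Appendix A. Proofs

### A.1 Proof of Lemma 6

Fix unit vectors $x,y$ and a constant $C'$. We have
$$x^\top(\hat\Sigma'B\hat\Sigma''-\Sigma B\Sigma)y=x^\top(\hat\Sigma'-\Sigma)B\hat\Sigma''y+x^\top\Sigma B(\hat\Sigma''-\Sigma)y.$$
Write $\hat\Sigma''=X^\top X/m$. The Gaussian operator norm bound gives $\|BX^\top\|\le C(\|B\|_F+\sqrt m\|B\|)$, and also $\|Xy\|\le C\sqrt m$, except with probability $2e^{-C'm}$. Thus $\|B\hat\Sigma''y\|\le C(\|B\|+\|B\|_F/\sqrt m)$.

For fixed $z,z'$ and a fresh covariance $\hat\Sigma$, Bernstein's inequality gives
$$|z^\top(\hat\Sigma-\Sigma)z'|\le C\|z\|\|z'\|\sqrt{H/m},$$
except with probability $2e^{-C'H}$. Apply this to both terms, conditioning on $\hat\Sigma''$ in the first. A union bound over $1/4$-nets on all pairs of supports, of total size at most $(9p)^{2s}$, proves both claims. ∎

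### A.2 Proof of Lemma 7

Since $\mathcal C_j$ is nonempty, $P_j\bar\Sigma_jP_j\succeq(M^{-1}-\zeta)P_j$. Hence $\|U_j\|\le2M$. This proves the first claim, and it shows that $\|D_j\|_\circ\le5M^4\|G\|_\circ$.

We also have $\|P_j\tilde\Sigma_jU_j-P_j\|\le2M\zeta$ and $P_jGP_j=G$. Therefore $\|P_jD_jP_j\|_\circ\le6M\zeta\|G\|_\circ$.

The projections $Q_j=P_{j+1}-P_j$ are mutually orthogonal. Since $D_j=P_{j+1}D_jP_{j+1}$,
$$D_j=P_jD_jP_j+Q_jD_j+P_jD_jQ_j.$$
In both norms, orthogonality gives $\|\sum_jQ_jA_j\|_\circ\le\sqrt J\max_j\|A_j\|_\circ$ for any matrices $A_j$. Applying this to the second term and to the transpose of the third, we get
$$\Big\|\frac1J\sum_jD_j\Big\|_\circ\le\Big(6M\zeta+\frac{10M^4}{\sqrt J}\Big)\|G\|_\circ\le\frac{\|G\|_\circ}{8M^4}.\qquad∎$$

### A.3 Proof of Lemma 8

By Bernstein's inequality, $\beta^*$ is feasible with probability at least $1-1/p$ when $C_0$ is large. On this event, $\|\delta\|_1\le2\sqrt s\|\delta\|$ and $\delta^\top\hat\Sigma_1\delta\le C\sqrt{\log p/n}\,\|\delta\|_1$.

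Theorem 1 of Raskutti, Wainwright and Yu (2010) states that the empirical second moment $\hat\Sigma$ of $m$ independent $N(0,\Sigma)$ vectors satisfies, with probability at least $1-Ce^{-cm}$,
$$\|\hat\Sigma^{1/2}x\|\ge\tfrac14\|\Sigma^{1/2}x\|-9\max_j\Sigma_{jj}^{1/2}\sqrt{\log p/m}\,\|x\|_1\quad\text{for all }x.$$
The matrix $\hat\Sigma_1$ has this distribution with $m\asymp n$. For small $c_0$, it follows that $\delta^\top\hat\Sigma_1\delta\ge c\|\delta\|^2$. Combining the three inequalities proves the lemma. ∎

### A.4 Proof of Lemma 10

Put $b=hv_0$ and $c_{ij}=(1-t_j)\sqrt{\epsilon x_i}$. For vectors $\xi_{ij}$ of norm at most $2$, define
$$\Omega=I-\sum_{i,j}\Big[t_j\xi_{ij}\xi_{ij}^\top+c_{ij}(v_{ij}\xi_{ij}^\top+\xi_{ij}v_{ij}^\top)-\frac{c_{ij}^2}{1-t_j}v_{ij}v_{ij}^\top\Big].$$
Then $\|I-\Omega\|\le(1-M^{-1})/2+o(1)$, so $\Sigma=\Omega^{-1}\in\mathcal S_M$.

**The event $\mathcal E$.** The rank of $\Sigma-I$ is at most $2K^2$, and $\|b\|\le2\sqrt N$. Hence $\|X-Z\|_F\le C\sqrt N$ with probability $1-o(1)$. It follows that both $X$ and $Z$ lie in the set $\{\|T-I\|\le C_2\tau\}$ with probability $1-o(1)$, for a suitable $C_2$.

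On this set, the function $X\mapsto\operatorname{tr}\phi_j(T)$ is bounded by $C\epsilon\tau N$. By the Hoffman–Wielandt inequality, it is $C\epsilon\tau$-Lipschitz in Frobenius norm. Extend it to all matrices with the same two bounds, and let $\kappa_j$ be the mean of the extension under $P_0$.

Gaussian concentration and (4) give $|\operatorname{tr}\phi_j(T)-\kappa_j|\le C\epsilon\tau\sqrt N\le C_3\gamma\sqrt k$ with probability $1-o(1)$. Thus $P_{b,\Sigma}(\mathcal E)\to1$, uniformly in $V$ and $\xi$.

**The mixture.** Give $(\xi_{ij})$ the density proportional to
$$(\det\Omega)^{-N/2}e^{b^\top\Sigma b/2}\prod_{i,j}e^{-p\|\xi_{ij}\|^2/2}\mathbf 1\{\|\xi_{ij}\|\le2\}.$$
The first two factors cancel the normalization in (3). On $\mathcal E$, what remains is a truncated Gaussian integral in each $\xi_{ij}$, with mean $c_{ij}(I-t_j\tilde T)^{-1}\tilde Tv_{ij}$ and covariance $(I-t_j\tilde T)^{-1}/p$.

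This mean has norm $o(1)$, and this covariance is at most $2I/p$. The truncation therefore contributes a factor $1-o(1)$. We complete the square and use the identity
$$c_{ij}^2\Big(\frac{\lambda^2}{1-t_j\lambda}-\frac\lambda{1-t_j}\Big)=x_i\phi_j(\lambda).$$
It shows that, uniformly on $\mathcal E$, the mixture equals $(1-o(1))\,w\,dQ$ times a factor that does not depend on $X$. The mixture gives $\mathcal E$ probability $1-o(1)$, which proves the lemma. ∎

### A.5 Proof of Lemma 11

We have $p\,\phi_j(\tilde T)=X^\top T^{-1}\phi_j(T)X$, and $\|T^{-1}\phi_j(T)\|\le C\epsilon\tau$ on $\mathcal E$. Together with (4), this gives the deterministic bounds.

Let $u$ be uniform on the unit sphere. For a vector $y$ and a symmetric matrix $A$ with $\|A\|\le cp$,
$$\mathbb Ee^{y^\top u}\le e^{\|y\|^2/(2p)},\qquad\mathbb Ee^{u^\top Au}\le\exp\big(\operatorname{tr}A/p+C\|A\|_F^2/p^2\big). \tag{7}$$
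To see the second bound, subtract the trace, write $u=g/\|g\|$ with $g$ standard Gaussian, and apply Jensen's inequality to $u^\top Au=\mathbb E[g^\top Ag/p\mid u]$.

By the invariance of $Q$, a fixed unit vector may be replaced by an independent uniform one. Apply (7) with $y=\pm\sqrt k\,Y$, with $A=\pm\Lambda_j/\gamma$, and with $A=c'X^\top X$ for a small $c'>0$. Chernoff's bound and a net of size $9^{2k}$ in $U$ give
$$\|PY\|\le C\sqrt k,\qquad\|P\Lambda_jP\|\le C\gamma k,\qquad\|XP\|\le C\sqrt N$$
with probability at least $1-e^{-k}$. The last inequality implies $\|\Lambda_jP\|\le C\epsilon N\le C\gamma\sqrt{pk}$.

Finally, Hölder's inequality over the $K^2+1$ factors of $w$, together with (7), bounds $\int w^2dQ$. Jensen's inequality gives $\Psi_0(V)\ge\exp(\int\log w\,dQ)\ge e^{-C\gamma\sqrt k}$. ∎

### A.6 Proof of Lemma 12

The required moments of $\varsigma^\pm$ of orders $1$ to $K$ are $\pi^{-1}$ times those of $\nu^\pm$. Each differs from the corresponding moment of $N(0,I)$ by at most $C\|\Gamma^\pm\|$, uniformly in $\pi\le1$.

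The monomials of degree at most $K$, including the constant, are linearly independent on the unit ball. They therefore have a dual system in $L^2(N(0,I))$ that consists of bounded functions. Add to the constant density $1$, taken with respect to $N(0,I)$, the combination of dual functions that corrects the moments. The total mass remains one. For small $\omega$, the new density lies in $[0,2]$. ∎

### A.7 Proof of Lemma 13

**The influence of one row.** Fix $V\in\mathcal K$ with column space $U$, and fix a row index $l$. Let $f=\nabla_V\log w$. Its columns are $hY$ and $x_i\Lambda_jv_{ij}$. On $\mathcal G_U$ we have
$$\|f\|_F\le C\gamma\sqrt{pk},\qquad\|V^\top f\|\le C\gamma k.$$
On all of $\mathcal E$ we have $\|f\|_F\le Cp$. Lemma 11 and the Cauchy–Schwarz inequality give $P_V(\mathcal G_U^c)\le e^{-k/3}$. Applying the same argument to the span of $e_l$, we get $\max_j|(\Lambda_j)_{ll}|\le C\gamma k$ outside an event of $P_V$-probability $e^{-k/3}$.

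Write $f=V(V^\top V)^{-1}V^\top f+f^\perp$. Both $P_V$ and $\mathcal G_U$ are invariant under the rotations that fix $U$ pointwise. Each column of $f^\perp$ is therefore spherically symmetric in $U^\perp$, also conditionally on $\mathcal G_U$. Denoting rows by the subscript $l$, we obtain
$$\big(\mathbb E_{P_V}\|f_l\|^K\big)^{1/K}\le C\gamma\sqrt k\,(1+\sqrt k\|V_l\|),\qquad\|\mathbb E_{P_V}f_l\|\le C\gamma k\|V_l\|. \tag{8}$$

Now fix all the other rows, and let $V(z)$ have row $l$ equal to $z/\sqrt k$. Suppose that
$$\|V(0)^\top V(0)-I\|\le1/4,\qquad\|z\|^2\le k/4. \tag{9}$$
Then $V(tz)\in\mathcal K$ for $0\le t\le1$. Integrating the second bound in (8) gives
$$e^{-C\gamma\|z\|^2}\le\Psi_0(V(tz))/\Psi_0(V(0))\le e^{C\gamma\|z\|^2}. \tag{10}$$

The function $t\mapsto\log w(V(tz),X)$ is quadratic. Its first derivative is at most $\|z\|\|f_l\|/\sqrt k$ in absolute value, and its second is at most $\|z\|^2\max_j|(\Lambda_j)_{ll}|/k$. The argument of $\chi$ is affine in $t$, and since $\rho\ge1$ its slope obeys the first of these bounds. By (8) and (10), for $0\le m\le K$,
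$$\Big|\frac{d^m}{dt^m}\Psi(V(tz))\Big|\le C\gamma^{m/2}(1+\|z\|)^{2m}e^{C\gamma\|z\|^2}\Psi_0(V(0)). \tag{11}$$
The same bound holds for $\Psi_0$.

**Replacement.** We replace $\tilde\nu^\pm$ by $\nu^\pm$ one row at a time. Both laws satisfy $\mathbb Ezz^\top=\pi(I+\Gamma^\pm)$ and $\mathbb E\|z\|^{2m}\le\pi C^mm!$ for $m\ge1$. By Bernstein's inequality, (9) fails with probability at most $e^{-ck}$ under every hybrid law. By Lemma 11, we may replace $\mathbf 1_{\mathcal K}$ by the indicator of (9) at a cost of $e^{-ck}\,\mathbb E[\Psi_0\mathbf 1_{\mathcal K}]$.

Expand $\Psi(V(z))$ at $z=0$ to order $K-1$. By (11), the coefficients are $O(\Psi_0(V(0)))$. By Lemma 12, the truncated moments of the two laws agree up to $e^{-ck}$. The remainder has expectation $O(\gamma^{K/2})\Psi_0(V(0))$.

Using the lower bound in (10), we conclude that one replacement changes each of $\mathbb E[\Psi\mathbf 1_{\mathcal K}]$ and $\mathbb E[\Psi_0\mathbf 1_{\mathcal K}]$ by at most $C\gamma^{K/2}\,\mathbb E[\Psi_0\mathbf 1_{\mathcal K}]$. There are $p$ replacements and $p\gamma^{K/2}\to0$, so the lemma follows. ∎

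### A.8 Proof of Lemma 14

Let $S$ be the set of rows drawn from the second component of $\nu^\pm$. Its law is the same for both signs. Given $S$, the matrix $V$ is Gaussian, and the $v_{ij}$ are independent $N(0,D)$ vectors with
$$D=k^{-1}P_S+\omega p^{-1}I,$$
where $P_S$ is the coordinate projection. Let $\mathcal G$ be the event that $\big||S|-k\big|\le k/10$ and $X\in\mathcal E\cap\mathcal G_{\mathbb R^S}$.

**Removing the truncation.** Put $A_j=D^{1/2}\Lambda_jD^{1/2}$. Note that $D^{1/2}$ is $\sqrt{\omega/p}\,I$ plus a multiple of $P_S$ with coefficient at most $k^{-1/2}$. In particular, $A_j-\omega\Lambda_j/p$ has rank at most $2|S|$. On $\mathcal G$, Lemma 11 therefore gives
$$\|A_j\|\le C\gamma,\qquad|\operatorname{tr}A_j|\le C\gamma k,\qquad\|A_j\|_F^2\le C\gamma^2k.$$
The linear form $L=hv_0^\top Y$ has conditional variance at most $Ch^2$ on $\mathcal G$. Hence $\mathbb E_{\Pi^\pm}[w^2\mid S]\le e^{C\gamma k}$ on $\mathcal G$.

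Under $\Pi^\pm\otimes Q$, both $\mathcal G^c$ and $\mathcal K^c$ have probability at most $e^{-ck}$. We now have a second moment bound for $w$ on $\mathcal G$, and Lemma 11 gives one on $\mathcal K$. By the Cauchy–Schwarz inequality, replacing $\mathbf 1_{\mathcal K}$ by $\mathbf 1_{\mathcal G}$ changes $\mathcal A(\Pi^\pm)$ by $o(1)$.

**The Gaussian integral.** Fix $(S,X)\in\mathcal G$. Put $\bar v=\omega hY/p$ and $z=D^{-1/2}\bar v$, so that $\|z\|\le Ch$. Weighting by $e^{tL}$ shifts $v_{ij}$ by $ty_{ij}^\pm\bar v$. For every real $t$, it follows that
$$\mathbb E_{\Pi^\pm}\Big[e^{tL+\frac12\sum_{i,j}x_iv_{ij}^\top\Lambda_jv_{ij}}\ \Big|\ S\Big]=e^{t^2q^\pm/2}\prod_{i,j}\det(I-x_iA_j)^{-1/2}, \tag{12}$$
where
$$q^\pm=\frac{h^2\|P_SY\|^2}k+\frac{\omega r^\pm h^2\|Y\|^2}p+\sum_{i,j}(y^\pm_{ij})^2\,z^\top x_iA_j(I-x_iA_j)^{-1}z.$$
Thus, after weighting by $w$, the conditional law of $L$ given $(S,X)$ is $N(q^\pm,q^\pm)$. Moreover, $q^\pm\le Ch^2$.

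We now compute $q^+-q^-$. Expand the resolvents and use the first system in (5). The two double sums differ by
$$\sum_jd_j\,\bar v^\top\Lambda_j\bar v+O(h^2\gamma^{K+1}).$$
We have $Y^\top\phi_j(\tilde T)Y=p\,e_1^\top T\phi_j(T)e_1$ and $pT_{11}=\|Y\|^2$. By (6),
$$\sum_jd_j\,\bar v^\top\Lambda_j\bar v=\frac{\omega^2h^2}p\Big[\epsilon(\|Y\|^2-p)-\frac{\bar\kappa}p\|Y\|^2\Big]+O(h^2\tau^{K+1}).$$
Our choice of $r^+-r^-$ cancels all the terms in $\|Y\|^2$. Therefore
$$q^+-q^-=-\rho+o(1)\quad\text{uniformly on }\mathcal G. \tag{13}$$

The number $\rho$ does not depend on $(S,X)$. By (12) at $t=1$ and (13), the two normalized laws of $(S,X)$ are within $o(1)$ in total variation. Given $(S,X)$, we have $L=q^\pm+O_P(h)$, and $h=o(\rho)$. By (13), no value of $\hat\theta$ lies within $\rho/3$ of both $q^+$ and $q^-$. Since $\chi$ vanishes outside $[-1/4,1/4]$, the lemma follows. ∎
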